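# A Short Proof of the 2-Approximation for Distance Constrained Vehicle Routing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *distance constrained vehicle routing problem* (DVRP), all vertices must be covered by as few tours as possible, where every tour starts and ends at a depot and has length at most $D$. Nagarajan and Ravi proved that a linear-time greedy algorithm is a 2-approximation on tree metrics. We give a shorter, self-contained proof of their theorem. It replaces their induction over families of clusters, application of Hall's theorem and edge-charging scheme by one inequality per vertex, which is preserved as the algorithm runs.

**Keywords:** Vehicle Routing, Trees, Approximation Algorithms, Bin Packing.

## 1 Introduction

### 1.1 Motivation

When a shift or a battery limits the length of a route, the fleet size is governed by how much work can be packed into each route. On a star this is bin packing, and factor 2 is easy: whenever two bins together hold more than one binful, they account for one unit of the volume bound.

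On a general tree, a single volume bound is not enough. Much of a tour may be spent on edges that other tours also use, and this repeated travel is missing from the length of the tree. We show that the bin packing argument works again if we keep a volume bound at *every* vertex, and count each edge once for every tour that uses it.

### 1.2 Problem formulation

The input is a tree $T$ with nonnegative edge lengths, rooted at the depot $r$, and a bound $D$. Distance in $T$ is denoted by $d$. We assume that $T$ has at least one edge, and that $d(r,v)\le D/2$ for all $v$, which is necessary for a solution to exist.

An *$r$-tour* is a closed walk in $T$ from $r$. It is *feasible* if its length is at most $D$. A *solution* is a family of feasible $r$-tours that together visit every vertex, and $OPT$ is the minimum size of a solution.

The edges of an $r$-tour form a subtree containing $r$, and the tour uses each of them at least twice. Conversely, walking around such a subtree uses each edge exactly twice. We therefore identify feasible $r$-tours with **subtrees that contain $r$ and have length at most $D/2$**.

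### 1.3 Our Results

In Section 2 we prove that the algorithm *minTVR* of Nagarajan and Ravi [1] runs in linear time and uses at most $2\cdot OPT-1$ tours on every tree. This is Theorem 1 of [1], which the journal version names as its main result. The algorithm and the guarantee are theirs, and our contribution is the analysis.

We start by recording how many optimal tours visit each vertex. Every iteration of the algorithm spends at most two tours, and we respond by subtracting one from the counts along a path from the depot. A short calculation shows that no count ever reaches zero. Hence there are fewer than $OPT$ iterations.

The proof uses no outside result. Section 3, which the proof does not need, recovers the heavy cluster lemma of [1] and shows that the same algorithm is a 2-approximation for total distance on trees. We do not treat the results of [1] on general metrics or integrality gaps.

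### 1.4 Related Work

The proof in [1] shows, by induction on $k$, that $k$ disjoint "heavy clusters" require more than $k$ tours. The induction hypothesis is first applied to subfamilies of clusters to verify Hall's condition, which gives a matching between clusters and tours. It is applied again to the clusters below each edge, to justify a two-stage charging of edge capacities. We keep the underlying observation of that proof: a heavy subtree, together with the path leading to it, exceeds the budget of one tour. We need no matching, and we handle one subtree at a time.

The other close precursor is the 3-approximation of Sindelar, Sitaraman and Shenoy [2] for an equivalent virtual machine packing problem. As we recall it, their analysis computes a "fractional packing" lower bound from the leaves up, rounding volumes up at each vertex, and follows this bound as subtrees are removed. Inequality (1) below is a form of that bound, and the plan of following it through the removals should also be credited to them. Here we never compute the bound. We maintain an arbitrary solution of the inequalities, for which the update is a subtraction and positivity follows from the inequality itself.

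Doron-Arad et al. [3] give a 2-approximation for a vertex-weighted form of the problem. Their analysis bounds the number of sets containing each vertex by a bottom-up induction over "anchor" vertices. Dufay, Mathieu and Zhou [4] obtain a ratio of about $1.691+\epsilon$ through a longer reduction to bounded-space online bin packing, in time polynomial in the size of the tree and in $D$ for fixed $\epsilon$. Das, Dereniowski and Uznański [5] show that cutting up a depth-first traversal is a 10-approximation. Our $b(v)$ below is their potential, and our heavy vertices agree with theirs.

## 2 DVRP on tree metrics

As in [1], we arrange that every vertex has at most two children, by replacing each vertex that has more with a chain of copies joined by edges of length zero. This takes linear time and does not change $OPT$.

For $u\ne r$, let $\ell(u)$ be the length of the edge from $u$ to its parent. Let

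$$b(v)=D/2-d(r,v)\ \ge 0$$

be the budget left to a tour once it has paid for the path to $v$. The algorithm works on a shrinking subtree $T'$ of $T$, and we write $u\prec v$ when $u$ is a proper descendant of $v$ in $T'$. A vertex $v$ is *heavy* if

$$\sum_{u\prec v}\ell(u)>b(v),$$

that is, if no single feasible tour covers $v$ and all its descendants in $T'$. Algorithm *minTVR* is the following.

1. Set $T'=T$.
2. While $T'$ has a heavy vertex:
   - (a) Choose a heavy vertex $x$ with no heavy proper descendant.
   - (b) For each child $w$ of $x$, output the tour formed by the path from $r$ to $w$ and the subtree of $T'$ below $w$.
   - (c) Delete $x$ and its descendants from $T'$.
3. If a vertex other than $r$ remains, output $T'$ as a last tour.

**Theorem 1** *On every tree instance of DVRP, algorithm minTVR finds a solution with at most $2\cdot OPT-1$ tours, and it can be implemented in linear time.*

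**Proof:** A heavy vertex is not a leaf, so step 2b outputs one or two tours, and these cover all the deleted vertices. They are feasible because no child of $x$ is heavy. The last tour is feasible because $r$ is then not heavy. For the running time, process the vertices in postorder, computing $\sum_{u\prec v}\ell(u)$ from the surviving children of $v$, and report each tour by the vertices it newly serves.

If there are $k$ iterations, the algorithm outputs at most $2k+1$ tours. It remains to show that $k\le OPT-1$.

Define a *load* on $T'$ to be an assignment $c$ of **positive integers** to its vertices such that

$$\sum_{u\prec v}\ell(u)\,c(u)\ \le\ b(v)\,c(v)\qquad\text{for every } v\in T'. \tag{1}$$

Take an optimal solution, and let $c(v)$ be the number of its tours that visit $v$. This is a load on $T$ with $c(r)=OPT$. Indeed, the left side of (1) is the total length of the parts of these tours below $v$. Only the $c(v)$ tours visiting $v$ contribute, and each contributes at most $b(v)$.

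**Lemma 2** *Let $c$ be a load on $T'$, and let $x$ be heavy. Subtract one from $c$ at every vertex of the path from $r$ to $x$, endpoints included, and delete the proper descendants of $x$. The result $c'$ is a load on the remaining tree.*

**Proof:** At a remaining vertex off the path, neither the value of $c$ nor any term of (1) changes.

Let $v$ be on the path. The right side of (1) falls by exactly $b(v)$. The left side falls by $d(v,x)$ through the subtraction. Since $c\ge1$ and $x$ is heavy, it falls by a further $\sum_{u\prec x}\ell(u)c(u)>b(x)$ through the deletion. Its total decrease thus exceeds $d(v,x)+b(x)=b(v)$. So in the remaining tree,

$$0\ \le\ \sum_{u\prec v}\ell(u)\,c'(u)\ <\ b(v)\,c'(v),$$

where the first inequality holds because $c'\ge0$. This proves (1) at $v$. It also shows that the nonnegative integer $c'(v)$ is not zero. ■

Apply Lemma 2 in each iteration. Step 2c also deletes $x$ itself, which ends the algorithm if $x=r$, and otherwise only removes nonnegative terms from the left sides of (1). Each of the $k$ applications lowers $c(r)$ by one and leaves it positive. Hence $OPT-k\ge1$. ■

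## 3 Extensions

### 3.1 Disjoint heavy clusters

A *heavy cluster* [1] is a vertex set that induces a connected subtree of $T$ and is not covered by any one feasible tour. Our Lemma 2 applies to any heavy vertex of any rooted tree, so it also yields Lemma 2 of [1] in full.

**Corollary 3** *Any family of feasible $r$-tours that covers $k\ge1$ vertex-disjoint heavy clusters of a tree has more than $k$ members.*

**Proof:** Let $T'$ be the union of the tours. As before, their visit counts form a load on $T'$. Choose a cluster whose top vertex $x$ is the largest number of edges from $r$. Then $x$ is heavy.

No other cluster contains a descendant of $x$. Otherwise its top would be strictly below $x$, contrary to the choice of $x$, or by connectivity it would contain $x$, contrary to disjointness. So we may apply Lemma 2 at $x$ and repeat with the other clusters intact. After $k$ steps the load at $r$ has fallen by $k$ and is still positive. ■

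### 3.2 Minimizing total distance

Lemma 2 keeps the load positive at every vertex, so the guarantee of Theorem 1 holds locally as well.

**Corollary 4** *Let $S$ be any solution on the binary tree $T$ of Section 2. If $m$ tours of $S$ visit a vertex $v$, then at most $2m-1$ tours of minTVR visit $v$. In particular, on trees minTVR is also a 2-approximation for the minimum total length of a solution.*

**Proof:** Start the argument of Theorem 1 from the visit counts of $S$. An iteration in which $v$ lies on the path from $r$ to $x$ lowers $c(v)$ by one and leaves it positive. So there are at most $m-1$ such iterations, and they produce at most $2m-2$ tours.

At most one other tour visits $v$. It is either the tour that covers $v$ in the iteration in which $v$ is deleted as a proper descendant of $x$, or the tour of step 3.

For the last claim, note that a tour uses the edge above $v$ exactly when it visits $v$. The algorithm therefore traverses this edge at most $2(2m-1)$ times, while $S$ traverses it at least $2m$ times. Multiply by $\ell(v)$ and sum over $v\neq r$. ■
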